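# Polynomial-Time Agnostic Learning of a Single ReLU Neuron with Nonnegative Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the complexity of agnostic ReLU regression, where a predictor must compete with the risk $\mathrm{OPT}$ of the best single ReLU neuron. Reaching $\mathrm{OPT}+\epsilon$ is regarded as intractable even for Gaussian features. For labels in $[0,1]$, the best known efficient guarantee is $(1+\eta)\mathrm{OPT}+\epsilon$, in time that scales as $d^{O(1/\eta^3)}$. We show that for such labels, $\mathrm{OPT}+\epsilon$ is attainable in time polynomial in $d$ and $1/\epsilon$. For symmetric features, the predictor is a sum of two ReLU neurons and its risk bound is dimension-free. For isotropic log-concave features, which need not be symmetric, it is a clipped sum of two neurons or a clipped polynomial of constant degree. The second neuron is necessary: on symmetric data, fitting one neuron within any factor below $2-2/\pi$ is NP-hard.

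## 1 Introduction

Neural networks often become easier to train when they are made wider than the function they need to fit. It is natural to ask how much extra width is needed when the labels are arbitrary. We study this question for the smallest target, a single neuron.

**Agnostic ReLU Regression.** Let $(x,y)\in\mathbb R^d\times\mathbb R$ follow an unknown distribution. Define
$$
\mathcal R(h):=\mathbb E\,(h(x)-y)^2,\qquad f_w(x):=\mathrm{ReLU}(x^\top w),\qquad \mathrm{OPT}:=\inf_w\mathcal R(f_w).
$$
Given i.i.d. samples, the learner must output an efficiently computable $h$ with $\mathcal R(h)\le\mathrm{OPT}+\epsilon$.

Two kinds of lower bounds are known for Gaussian features. Goel et al. (2019) take labels in $[0,1]$, but require $h$ to be a single neuron. Later bounds allow any $h$, but use labels of both signs (Diakonikolas et al., 2020b, 2021, 2023; Goel et al., 2020). Neither kind decides the following question.

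> *If the labels are nonnegative, as the neuron itself is, can risk $\mathrm{OPT}+\epsilon$ be reached in time $\mathrm{poly}(d,1/\epsilon)$?*

This is the setting of the approximation scheme of Diakonikolas et al. (2020a), whose accuracy those authors regarded as essentially the best possible. We show that the answer is yes.

**Contribution 1 (Symmetric Features).** For every symmetric feature distribution with finite fourth moments, we compute in polynomial time a sum of two neurons whose excess risk over the best bounded-norm neuron is $O(1/\sqrt N)$. Here $N$ is the sample size. The bound involves no dimension, condition number or anti-concentration. For Gaussian features, $O(d/\epsilon^2)$ samples give risk $\mathrm{OPT}+\epsilon$.

**Contribution 2 (Log-Concave Features).** We obtain $\mathrm{OPT}+\epsilon$ in polynomial time for all isotropic log-concave features, and for all the distributions covered by the approximation scheme above. For Gaussian features the result extends to neurons with a bias, provided that they fire with constant probability.

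**Contribution 3 (Comparison with One Neuron).** On symmetric data with labels in $[0,1]$, it is NP-hard to find one neuron with risk at most $\alpha\cdot\mathrm{OPT}$ for any $\alpha<2-2/\pi$. Thus two is the smallest width at which the problem is tractable.

**Contribution 4 (Techniques).** Our starting point is the analysis of GLM-tron by Wu et al. (2023). They track the second-moment matrix of a random weight vector. Symmetry makes its evolution linear up to one term, which they control by its sign. We make this matrix the optimization variable. Symmetry then makes the quadratic part of the risk linear, and nonnegative labels give the remaining term the sign needed for convexity. The main new ingredient is a randomized rounding to two neurons that loses nothing.

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the setup. Sections 4, 5 and 6 state the three results. Section 7 explains the arguments and Section 8 concludes. The appendices contain the complete proofs.

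## 2 Related Work

**ReLU Regression.** GLM-tron (Kakade et al., 2011) learns a neuron when the model is well-specified. In the agnostic setting, fully polynomial algorithms achieve $O(\mathrm{OPT})+\epsilon$ for log-concave features (Diakonikolas et al., 2020a, 2022), for symmetric hypercontractive features (Wu et al., 2023), and for Gaussian features with arbitrary bias (Guo and Vijayaraghavan, 2025). Multiplicative guarantees remain the benchmark in recent work (Diakonikolas et al., 2026; Zheng, 2026).

The closest result to ours is the scheme of Diakonikolas et al. (2020a). It assumes labels in $[0,1]$ and isotropic features whose one-dimensional densities have a Gaussian envelope. It outputs a piecewise polynomial of risk $(1+\eta)\mathrm{OPT}+\epsilon$, and needs time $d^{\mathrm{poly}(1/\epsilon)}$ to reach $\mathrm{OPT}+\epsilon$. Our exponent does not depend on the accuracy.

For arbitrary features on the sphere, Goel et al. (2017) give an improper learner with time exponential in $1/\epsilon$, and Goel et al. (2021) show that proper learning conditionally needs a larger exponential.

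**Relaxations and Localization.** Goel et al. (2018) used symmetry to linearize a ReLU before Wu et al. (2023). Lifting $w$ to $ww^\top$ is standard in phase retrieval (Candès et al., 2013), where the lifted amplitude loss is known to be convex (see Maunu et al., 2023). Gaussian rounding of semidefinite programs (Goemans and Williamson, 1995; Nesterov, 1998) normally loses a constant factor. Liu et al. (2019) split neurons as a local descent step, whereas our split rounds a global relaxation.

Section 5 combines localization with polynomial regression, as do Daniely (2015) and Diakonikolas et al. (2020a). It also uses one-sided polynomial approximation, a tool from reliable learning (Kanade and Thaler, 2014).

## 3 Preliminaries

Apart from moment bounds, we need one condition on the labels.

**Assumption 3.1 (Nonnegative response).** $\mathbb E[y\mid x]\ge0$ almost surely.

This allows arbitrary nonnegative labels, with or without added zero-mean noise. The lower bounds cited in Section 1 indicate that it cannot be dropped.

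Write $\mathcal R(w):=\mathcal R(f_w)$ and $Q(w):=\mathbb E f_w(x)^2$. For $t\ge 0$ we have $\mathcal R(tw)=t^2Q(w)-2t\,\mathbb E[yf_w]+\mathbb Ey^2$. Hence the best nonnegative multiple $w_*$ of any $w$ satisfies
$$
\mathcal R(w_*)=\mathbb Ey^2-Q(w_*),\qquad\text{and so}\qquad Q(w_*)\le\mathbb Ey^2. \tag{1}
$$

**Definition 3.2 (Lifted pair).** A lifted pair is a vector $m$ and a symmetric matrix $M$ with $\Sigma:=M-mm^\top\succeq0$. For a feature vector $x$ we write
$$
\mu:=x^\top m,\qquad s:=\sqrt{x^\top\Sigma x},\qquad r:=\sqrt{x^\top Mx}=\sqrt{\mu^2+s^2}.
$$

Lifted pairs are the first two moments of random weight vectors, so they form a convex set. The neuron $f_w$ corresponds to $(w,ww^\top)$.

All our optimization rests on the following standard bound.

**Lemma 3.3 (Projected SGD).** Let $\Phi$ be convex and differentiable on a compact convex set $\mathcal K$. Suppose it has unbiased stochastic gradients with second moment at most $G^2$, and that the initial point is within distance $D$ of every point of $\mathcal K$. With stepsize $D/(G\sqrt N)$, the average $\bar\zeta$ of the first $N$ projected SGD iterates satisfies $\mathbb E\Phi(\bar\zeta)\le\min_{\mathcal K}\Phi+DG/\sqrt N$.

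**Notation.** We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle A,B\rangle:=\mathrm{tr}(A^\top B)$. Pairs carry the norm $(\|m\|^2+\|M\|_F^2)^{1/2}$. We let $H:=\mathbb E[xx^\top]$. Every projection below is onto a ball or is a semidefinite program, and as usual we suppress the numerical precision to which it is computed. Risk bounds are stated in expectation. For bounded labels, repetition and validation turn them into high-probability bounds.

## 4 Symmetric ReLU Regression

We use the second-moment part of the symmetry condition of Wu et al. (2023). It holds whenever $x$ and $-x$ have the same law.

**Assumption 4.1 (Symmetry).** For all $u,v\in\mathbb R^d$,
$$
\mathbb E\big[xx^\top\mathbf 1[x^\top u>0,\ x^\top v>0]\big]=\mathbb E\big[xx^\top\mathbf 1[x^\top u<0,\ x^\top v<0]\big].
$$

**The Lifted Risk.** Define
$$
F(m,M):=\mathbb E\Big[\tfrac12r^2-y(\mu+r)+y^2\Big].
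$$
To turn a lifted pair into a predictor, draw independent $\theta\sim\mathrm{Unif}[-1,1]$ and $z\sim\mathcal N(0,2\Sigma)$, and output
$$
h:=f_{w_+}+f_{w_-},\qquad w_\pm:=\tfrac12\big(m\pm(\theta m+z)\big). \tag{Split}
$$

**A Key Lemma.** The next lemma holds pointwise and makes no assumption on the data.

**Lemma 4.2 (Splitting).** For every lifted pair and every $x$, the output of (Split) satisfies:

- (A) $\mathbb E_{\theta,z}\,h(x)\ge(\mu+r)/2$;
- (B) $\mathbb E_{\theta,z}\,[h(x)^2+h(-x)^2]\le r^2$;
- (C) $\mathbb E_{\theta,z}\,h(x)^2\le\mathrm{ReLU}(\mu)^2+\frac{s^2}{2}\big(\mathbf 1[\mu>0]+\min\{1,s/|\mu|\}\big)$, where the minimum is read as $1$ if $\mu=0$.

Parts (A) and (B) show that the relaxation can be rounded without loss. Part (C) is used in Section 5.

**Lemma 4.3 (Risk landscape).** Under Assumption 3.1, $F$ is convex. If Assumption 4.1 also holds, then $F(w,ww^\top)=\mathcal R(w)$ for all $w$, and $\mathbb E_{\theta,z}\mathcal R(h)\le F(m,M)$ for all lifted pairs.

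**The Algorithm.** Let $\mathcal K$ be the set of lifted pairs with $\mathrm{tr}\,M\le1$, and let $\mathrm{OPT}_1:=\min_{\|w\|\le1}\mathcal R(w)$. Other radii are handled by rescaling $x$. Starting from $(0,0)$, iterate
$$
(m_t,M_t)=\Pi_{\mathcal K}\Big(m_{t-1}+\gamma y_tx_t,\ \ M_{t-1}-\gamma\,\frac{r_t-y_t}{2r_t}\,x_tx_t^\top\Big), \tag{Lift}
$$
where $r_t:=(x_t^\top M_{t-1}x_t+\tau^2\|x_t\|^2)^{1/2}$. No update is made if $x_t=0$. Finally apply (Split) to the average iterate.

Let $L^4:=\mathbb E\|x\|^4+\mathbb Ey^4$. A run of $T$ steps uses $\tau=T^{-1/4}$ and $\gamma=T^{-3/4}/L^2$.

**Theorem 4.4 (Risk bounds for two neurons).** Suppose that Assumptions 3.1 and 4.1 hold and $L<\infty$.

(A) One pass over $N$ samples gives
$$\mathbb E\mathcal R(h)\le\mathrm{OPT}_1+3L^2N^{-1/4}.$$

(B) Suppose also that $y\ge0$. Run $T\ge N^2$ steps on the empirical distribution of $N$ samples, using its own value of $L$. Let $\widehat H$ be its second-moment matrix. Then
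$$
\mathbb E\mathcal R(h)-\mathrm{OPT}_1\le\frac12\mathbb E\|\widehat H-H\|+4\sqrt{\frac{\mathbb E[y^2\|x\|^2]}{N}}+\frac{3L^2}{T^{1/4}}\le\frac{7L^2}{\sqrt N}.
$$

The coefficient of $\mathrm{OPT}_1$ is exactly one. The rate in (B) is the one known for GLM-tron in the well-specified case (Kakade et al., 2011). In the next two cases the norm constraint can be removed.

**Corollary 4.5.** Let $y\in[0,1]$ and $\epsilon\in(0,1)$. A sum $h$ of two neurons with $\mathbb E\mathcal R(h)\le\mathrm{OPT}+\epsilon$ can be computed:

- (A) from $O(d/\epsilon^2)$ samples in time $\mathrm{poly}(d,1/\epsilon)$, if $x\sim\mathcal N(0,I)$;
- (B) in time $\mathrm{poly}(n,d,1/\epsilon)$, if $(x,y)$ is uniform on a given set of $n$ examples and $x$ has the same law as $-x$.

## 5 Log-Concave ReLU Regression

We now replace symmetry by tail and anti-concentration bounds.

**Assumption 5.1 (Regular features).** $H=I$, and there is a known $K\ge1$ such that for all unit vectors $u$ and all $t>0$,
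$$
\mathbb P(|x^\top u|\ge t)\le Ke^{-t/K},\qquad\mathbb P(|x^\top u|\le t)\le Kt.
$$

We compete with the neurons in the cone $\mathcal W:=\{w:\mathbb P(x^\top w>0)\ge1/K\}$.

Without symmetry, we use a relaxation that is valid only near a given vector $w_0$. Define
$$
F_0(m,M):=\mathbb E\Big[\mathrm{ReLU}(\mu)^2+\tfrac34\mathbf 1[x^\top w_0>0]\,s^2-y(\mu+r)+y^2\Big].
$$
Let $\mathcal K_0$ be the set of lifted pairs with $\|m-w_0\|^2+\mathrm{tr}\,\Sigma\le\delta^2\|w_0\|^2$. This constraint is linear in $(m,M)$, so $\mathcal K_0$ is convex.

**The Algorithm.** The constants $k,B,\lambda,\delta$ depend only on $K$. Each step uses fresh samples, and the first three use Lemma 3.3.

1. Minimize the risk over polynomials $\langle c,\phi(x)\rangle$ with $\|c\|\le B$, where $\phi(x):=(1,x,\dots,x^{\otimes k})$.
2. Run GLM-tron, $w\leftarrow w-\gamma(f_w(x_t)-y_t)x_t$, projected onto the ball of radius $\lambda^{-1/2}$. Let $w_0$ be the average iterate.
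3. Minimize $F_0$ over $\mathcal K_0$, with $r$ in the term $yr$ smoothed as in (Lift). Apply (Split).
4. Clip the predictors from steps 1 and 3 to $[-1,1]$. Return the one with the smaller validation error.

**Theorem 5.2 (Optimal risk without symmetry).** Suppose that Assumptions 3.1 and 5.1 hold and $|y|\le1$. For every $\epsilon\in(0,1)$, the algorithm returns $\widehat h$ with
$$
\mathbb E\mathcal R(\widehat h)\le\inf_{w\in\mathcal W}\mathcal R(w)+\epsilon.
$$
Its sample size and running time are bounded by a polynomial in $d$ and $1/\epsilon$ that depends only on $K$.

**Corollary 5.3.** Let $y\in[0,1]$.

- (A) If $x$ is centered and satisfies Assumption 5.1 with constant $K$, then expected risk $\mathrm{OPT}+\epsilon$ is attainable in time $\mathrm{poly}(d,1/\epsilon)$. This covers every isotropic log-concave distribution and the subgaussian class of Diakonikolas et al. (2020a).
- (B) If $x\sim\mathcal N(0,I)$ and $\beta\ge0$ is a constant, the same holds against all biased neurons $\mathrm{ReLU}(x^\top w+b)$ with $b\ge-\beta\|w\|$.

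## 6 Comparing One Neuron with Two

The next result concerns the same instances as Corollary 4.5(B).

**Theorem 6.1 (Hardness for one neuron).** Fix $\alpha<2-2/\pi\approx1.363$. Given a finite data set with symmetric features and labels in $[0,1]$, it is NP-hard to find $w$ with $\mathcal R(w)\le\alpha\cdot\mathrm{OPT}$. This holds even when $\mathrm{OPT}\ge1/2$.

So one neuron cannot efficiently reach even a small constant additive error, while two neurons reach any inverse-polynomial error.

A separation also holds for Gaussian features. Assuming the hardness of sparse parity with noise, finding one neuron of risk $\mathrm{OPT}+\epsilon$ takes time $d^{\Omega(\log(1/\epsilon))}$ (Goel et al., 2019). Corollary 4.5(A) handles the same instances in polynomial time with two neurons.

## 7 Proof Sketch

**Symmetric Setting.** Expand the risk as $\mathbb Eh^2-2\mathbb E[yh]+\mathbb Ey^2$, and take $h=f_w$ for a random $w$ with moments $(m,M)$. Symmetry gives the identity at the center of Wu et al. (2023),
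$$\mathbb E\big[xx^\top\mathbf 1[x^\top w>0]\big]w=\tfrac12Hw.$$
Hence the first term averages to $\frac12\langle H,M\rangle$.

The second term is not determined by $(m,M)$. We know only that $\mathbb E_wf_w(x)\le(\mu+r)/2$, and a single neuron generally falls short of this bound. Since the labels are nonnegative, it is enough to reach or exceed the bound without increasing the first term.

Two neurons can do so. Their sum has odd part $\mu/2$ and even part $\frac12\max\{|\mu|,|\theta\mu+x^\top z|\}$. The noise $z$ cancels in the odd part, which lets us double its variance in the even part. Averaging over $\theta$ turns the maximum into a Huber function of $x^\top z$, whose Gaussian mean is at least $r$.

**Log-Concave Setting.** Near $w_0$, giving a neuron covariance $\Sigma$ raises its mean square by about $\mathbb E[s^2\mathbf 1[x^\top w_0>0]]$. By Lemma 4.2(C), splitting raises it by at most about half as much. The coefficient $3/4$ in $F_0$ lies between $1/2$ and $1$. It is small enough to keep $F_0$ convex and large enough to pay for the rounding.

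It remains to find $w_0$. Take a constant-degree polynomial that lies above the best neuron and is close to it. With nonnegative labels, its risk is only slightly larger. If its residual correlates with $x$, then adding a linear term brings its risk below that of the neuron. Otherwise the best neuron is nearly a fixed point of GLM-tron, and GLM-tron ends close to it.

## 8 Conclusion

With nonnegative labels, a single ReLU neuron can be learned agnostically to risk $\mathrm{OPT}+\epsilon$ in polynomial time, under symmetric or log-concave features. For symmetric features, one extra neuron is both necessary and sufficient. The exponent in Theorem 5.2 is a constant that we have not optimized. We leave open whether two neurons always suffice for log-concave features, and whether neurons that fire with vanishing probability can be handled.

## A Basic Lemmas

### A.1 Proof of Lemma 3.3

Let $\zeta_*$ be a minimizer. Projection is nonexpansive and $\Phi$ is convex, so
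$$
\mathbb E\|\zeta_{t+1}-\zeta_*\|^2\le\mathbb E\|\zeta_t-\zeta_*\|^2-2\gamma\,\mathbb E[\Phi(\zeta_t)-\Phi(\zeta_*)]+\gamma^2G^2.
$$
Sum over $t=0,\dots,N-1$ and apply Jensen's inequality. The losses of individual samples need not be convex. ∎

### A.2 Proof of Lemma 4.2

Fix $x$ and let $Z:=x^\top z\sim\mathcal N(0,2s^2)$. The numbers $x^\top w_\pm$ have sum $\mu$ and difference $\theta\mu+Z$. Since $|a|+|b|=\max\{|a+b|,|a-b|\}$,
$$
h(\pm x)=\frac{\rho\pm\mu}{2},\qquad\rho:=\max\{|\mu|,|\theta\mu+Z|\}.
$$
Thus (A) says that $\mathbb E\rho\ge r$, and (B) says that $\mathbb E\rho^2\le\mu^2+2s^2$.

If $\mu=0$, then $\rho=|Z|$. So $\mathbb E\rho=2s/\sqrt\pi\ge s$, $\mathbb E\rho^2=2s^2$ and $\mathbb Eh(x)^2=s^2/2$, and all three claims hold.

Otherwise, by homogeneity, we may assume $|\mu|=1$. Let $J:=\rho-1\in[0,|Z|]$. Conditionally on $|Z|=a$, the variable $\rho$ has the law of $\max\{1,|\theta+a|\}$. Since $\theta+a\ge-1$, $J$ has the law of $\mathrm{ReLU}(\theta+a-1)$. Integrating over $\theta$ gives two cases.

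- If $a\le2$, then $\mathbb E_\theta J=a^2/4$ and $\mathbb E_\theta J^2=a^3/6$. Hence $\mathbb E_\theta\rho^2=1+a^2/2+a^3/6$.
- If $a\ge2$, then $\mathbb E_\theta J=a-1$ and $\mathbb E_\theta\rho^2=a^2+1/3$.

**Part (B).** In both cases $\mathbb E_\theta\rho^2\le1+a^2$. Therefore $\mathbb E\rho^2\le1+2s^2$.

**Part (A).** We have $\mathbb E_\theta\rho=\varphi(Z)$, where $\varphi(Z)=1+Z^2/4$ for $|Z|\le2$ and $\varphi(Z)=|Z|$ otherwise. The derivative $\varphi'$ is Lipschitz, and $\varphi''=\frac12\mathbf 1_{[-2,2]}$ almost everywhere.

Let $g,g'$ be independent standard Gaussians and put $\psi(t):=\mathbb E\varphi(\sqrt{2t}\,g)$. For $t>0$, Gaussian integration by parts gives
$$
\psi'(t)=\mathbb E\varphi''(\sqrt{2t}\,g)=\tfrac12\mathbb P(g^2\le2/t).
$$
A square contains its inscribed disc, so
$$
\mathbb P(g^2\le2/t)^2\ge\mathbb P(g^2+g'^2\le2/t)=1-e^{-1/t}\ge\frac1{1+t}.
$$
The last step uses $e^{1/t}\ge1+1/t$. Hence $\psi'(t)\ge1/(2\sqrt{1+t})$. Since $\psi(0)=1$, we get $\mathbb E\rho=\psi(s^2)\ge\sqrt{1+s^2}=r$.

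**Part (C).** Since $h(x)=\mathrm{ReLU}(\mu)+J/2$ and $|\mu|=1$,
$$
\mathbb Eh(x)^2=\mathrm{ReLU}(\mu)^2+\mathbf 1[\mu>0]\,\mathbb EJ+\tfrac14\mathbb EJ^2.
$$
In both cases above $\mathbb E_\theta J\le a^2/4$, so $\mathbb EJ\le s^2/2$. Using $J\le|Z|$ and $\mathbb E|Z|^3=8s^3/\sqrt\pi$, we also have
$$
\mathbb EJ^2\le\min\{\mathbb EZ^2,\ \mathbb E|Z|^3/4\}\le2s^2\min\{1,s\}.
$$
Substituting these bounds proves (C). ∎

## B Symmetric Setting

### B.1 Proof of Lemma 4.3

The quantities $r^2$ and $\mu$ are linear in $(m,M)$, and $r$ is concave. Since $\mathbb E[yr]=\mathbb E[\mathbb E[y\mid x]\,r]$, Assumption 3.1 makes $F$ convex.

Multiply the identity in Assumption 4.1 by $u^\top$ on the left and $v$ on the right. This gives $\mathbb E[f_u(x)f_v(x)]=\mathbb E[f_u(-x)f_v(-x)]$. So every finite sum $h$ of neurons satisfies
$$
\mathcal R(h)=\mathbb E\Big[\tfrac12\big(h(x)^2+h(-x)^2\big)-2\,\mathbb E[y\mid x]\,h(x)+y^2\Big].
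$$
For $h=f_w$, the right side equals $F(w,ww^\top)$. For the output of (Split), average over $(\theta,z)$, then apply Lemma 4.2(B) to the first term and Lemma 4.2(A) to the second. ∎

### B.2 Proof of Theorem 4.4

**Optimization Error.** Let $r_\tau:=(r^2+\tau^2\|x\|^2)^{1/2}$, and let $F_\tau$ be $F$ with $yr$ replaced by $yr_\tau$. It is convex for the same reason as $F$. Since $0\le r_\tau-r\le\tau\|x\|$, Assumption 3.1 gives
$$F-\tau L^2\le F_\tau\le F.$$

The iteration (Lift) is projected SGD on $F_\tau$. As $r_\tau\ge\tau\|x\|$ and $\tau\le1$, its stochastic gradient has second moment at most
$$
\mathbb E\Big[y^2\|x\|^2+\frac{\|x\|^4}{2}+\frac{y^2\|x\|^2}{2\tau^2}\Big]\le\frac{2L^4}{\tau^2}=:G^2.
$$
Every pair in $\mathcal K$ has norm at most $D:=\sqrt2$, and our stepsize equals $D/(G\sqrt T)$. By Lemma 3.3, the average iterate satisfies
$$
\mathbb EF(\bar\zeta)\le\min_{\mathcal K}F+\tau L^2+\frac{2L^2}{\tau\sqrt T}=\min_{\mathcal K}F+\frac{3L^2}{T^{1/4}}. \tag{2}
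$$
Symmetry was not used in (2).

**Part (A).** Lemma 4.3 gives $\mathbb E\mathcal R(h)\le\mathbb EF(\bar\zeta)$ and $\min_{\mathcal K}F\le\mathrm{OPT}_1$. Take $T=N$ in (2).

**Part (B).** Let $\widehat{\mathbb E}$, $\widehat F$ and $\widehat L$ refer to the empirical distribution. It satisfies Assumption 3.1 because $y\ge0$, so (2) applies to $\widehat F$. Moreover $\mathbb E\min_{\mathcal K}\widehat F\le\min_{\mathcal K}F\le\mathrm{OPT}_1$ and $\mathbb E\widehat L^2\le L^2$. Hence
$$
\mathbb E\mathcal R(h)\le\mathbb EF(\bar\zeta)\le\mathrm{OPT}_1+3L^2T^{-1/4}+\mathbb E\sup_{\mathcal K}(F-\widehat F).
$$
Now decompose
$$
F-\widehat F=\tfrac12\langle H-\widehat H,M\rangle+(\widehat{\mathbb E}-\mathbb E)[y\mu]+(\widehat{\mathbb E}-\mathbb E)[yr]+(\mathbb E-\widehat{\mathbb E})[y^2].
$$
Let $V:=(\mathbb E[y^2\|x\|^2]/N)^{1/2}$. The first term is at most $\frac12\|\widehat H-H\|$. The supremum of the second has mean at most $V$. The fourth does not depend on the pair and has mean zero.

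For the third term, write $r=\sqrt{\pi/2}\;\mathbb E_v|x^\top v|$ with $v\sim\mathcal N(0,M)$. Since $\mathbb E\|v\|\le1$, homogeneity bounds the term by $\sqrt{\pi/2}\;U$, where
$$
U:=\sup_{\|w\|\le1}(\widehat{\mathbb E}-\mathbb E)\,|y\,x^\top w|\ge0.
$$
The absolute value is 1-Lipschitz. So symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb EU\le2\,\mathbb E\|N^{-1}\sum_i\sigma_iy_ix_i\|\le2V$, where the $\sigma_i$ are independent uniform signs.

As $1+\sqrt{2\pi}\le4$, the first inequality of (B) follows. The second follows from $\mathbb E\|\widehat H-H\|_F\le L^2/\sqrt N$, $V\le L^2/\sqrt{2N}$ and $T\ge N^2$. ∎

### B.3 Proof of Corollary 4.5

If $H=I$, symmetry gives $Q(w)=\|w\|^2/2$. By (1), it then suffices to compete with $\|w\|\le\sqrt2$. So we apply Theorem 4.4 to the features $\sqrt2\,x$.

For (A), use Theorem 4.4(B) and the Gaussian covariance bound $\mathbb E\|\widehat H-H\|=O(\sqrt{d/N})$ for $N\ge d$ (Vershynin, 2018, Theorem 4.7.1). Since $L^2=O(d)$, it suffices to take $N=O(d/\epsilon^2)$ and $T=O(d^4/\epsilon^4)$.

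For (B), restrict to the span of the features and change coordinates so that $H=I$. This preserves symmetry and $\mathrm{OPT}$, and it gives $\|x\|^2\le n$. Apply Theorem 4.4(A), drawing samples from the data set. ∎

## C Log-Concave Setting

In this appendix, Assumptions 3.1 and 5.1 hold and $|y|\le1$. The letter $C$ denotes constants that depend only on $K$. The tail bound controls every fixed moment of $x^\top u$ for unit $u$. Put
$$
H(w):=\mathbb E\big[xx^\top\mathbf 1[x^\top w>0]\big],\qquad\lambda:=\frac{1}{16K^5}.
$$
We have $Q(w)=w^\top H(w)w$ and $\nabla Q(w)=2\,\mathbb E[f_w(x)x]$. Integrating the derivative of ReLU along a segment gives
$$
\langle\nabla Q(w+v)-\nabla Q(w),v\rangle=2\int_0^1v^\top H(w+tv)\,v\,dt. \tag{3}
$$

### C.1 Local Risk Landscape

**Lemma C.1.**

- (A) If $w\in\mathcal W$, then $H(w)\succeq2\lambda I$.
- (B) If $w'\ne0$ and $\|w-w'\|\le\delta\|w'\|$ with $\delta\le1$, then $\|H(w)-H(w')\|\le C\delta^{1/4}$.

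*Proof.* (A) Let $u$ be a unit vector and $t=1/(2K^2)$. The event $\{x^\top w>0,\ |x^\top u|>t\}$ has probability at least $1/K-Kt=1/(2K)$. So $u^\top H(w)u\ge t^2/(2K)=2\lambda$.

(B) Scale so that $\|w'\|=1$. The two indicators can differ only if $|x^\top w'|\le|x^\top(w-w')|$. This event has probability at most
$$
\mathbb P\big(|x^\top w'|\le\sqrt\delta\big)+\mathbb P\big(|x^\top(w-w')|\ge\sqrt\delta\big)\le K\sqrt\delta+\delta.
$$
Conclude by Cauchy–Schwarz and $\mathbb E(x^\top u)^4\le C$. ∎

**Lemma C.2.** There is $\delta\in(0,1/2]$, depending only on $K$, for which the bound in Lemma C.1(B) is at most $\lambda/4$ and the following holds. If $H_0:=H(w_0)\succeq\lambda I$, then:

- (A) $F_0$ is convex on $\mathcal K_0$, and remains so when $yr$ is replaced by $yr_\tau$;
- (B) $\mathbb E_{\theta,z}\mathcal R(h)\le F_0(m,M)$ for every $(m,M)\in\mathcal K_0$.

*Proof.* Take $\delta$ small enough for the first requirement. On $\mathcal K_0$ we have $\|m-w_0\|\le\delta\|w_0\|$, so $\|H(m)-H_0\|\le\lambda/4$.

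(A) Write
$$
F_0=\Big(Q(m)-\tfrac34m^\top H_0m\Big)+\tfrac34\langle H_0,M\rangle-\mathbb E[y(\mu+r)]+\mathbb Ey^2.
$$
On the ball $\|m-w_0\|\le\delta\|w_0\|$ we have $H(m)\succeq\frac34H_0$. By (3), the first term has a monotone gradient there, so it is convex. The other terms are convex as in Lemma 4.3, with either $r$ or $r_\tau$.

(B) By Lemma 4.2(A) and Assumption 3.1, it suffices to prove
$$
\mathbb E\,h(x)^2\le Q(m)+\tfrac34\langle H_0,\Sigma\rangle, \tag{4}
$$
where the expectation is over $x$, $\theta$ and $z$. This inequality is homogeneous, so assume $\|w_0\|=1$. Then $\|m\|\ge1/2$ and $S:=\mathrm{tr}\,\Sigma\le\delta^2$.

Diagonalizing $\Sigma$ and applying Minkowski's inequality gives $\mathbb Es^4\le CS^2$. Splitting according to whether $|\mu|\le\sqrt\delta$, we get
$$
\mathbb E\big[s^2\min\{1,s/|\mu|\}\big]\le(\mathbb Es^4)^{1/2}(2K\sqrt\delta)^{1/2}+\frac{\mathbb Es^3}{\sqrt\delta}\le C\delta^{1/4}S+\frac{CS^{3/2}}{\sqrt\delta}\le C\delta^{1/4}S.
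$$
Lemma 4.2(C) now gives
$$
\mathbb Eh(x)^2\le Q(m)+\tfrac12\langle H(m),\Sigma\rangle+C\delta^{1/4}S\le Q(m)+\tfrac12\langle H_0,\Sigma\rangle+\big(\lambda/8+C\delta^{1/4}\big)S.
$$
Decrease $\delta$ so that $C\delta^{1/4}\le\lambda/8$. The last term is then at most $\lambda S/4\le\frac14\langle H_0,\Sigma\rangle$, which proves (4). ∎

### C.2 Polynomial Majorants

**Lemma C.3.** For every $\eta>0$ there is a polynomial $q$, depending only on $\eta$ and $K$, such that $q\ge\mathrm{ReLU}$ on $\mathbb R$ and $\mathbb E\big(q(x^\top u)-\mathrm{ReLU}(x^\top u)\big)^2\le\eta^2$ for all unit $u$.

*Proof.* Let $c:=1/(4K)$ and $\eta':=\eta/(5\sqrt{1+K})$. We use the classical fact that the functions $p(t)e^{-c|t|}$, with $p$ a polynomial, are dense in $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\nu$ annihilates them. The Fourier transform of $e^{-c|t|}\nu$ is analytic in a strip and all its derivatives vanish at $0$, so $\nu=0$.

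Hence some polynomial $p$ satisfies $|p(t)-\mathrm{ReLU}(t)|\le\eta'e^{c|t|}$ for all $t$. Let $P_n$ be the Taylor polynomial of $\cosh(ct)$ of degree $2n$. It increases with $n$ and converges uniformly on compact sets.

Fix $n_0$ with $2n_0>\max\{1,\deg p\}$. Then $|p-\mathrm{ReLU}|\le4\eta'P_{n_0}$ outside some compact interval. Choose $n\ge n_0$ so that $4P_n(t)\ge2\cosh(ct)\ge e^{c|t|}$ on that interval. The polynomial $q:=p+4\eta'P_n$ then satisfies
$$
0\le q(t)-\mathrm{ReLU}(t)\le5\eta'e^{c|t|}\qquad\text{for all }t.
$$
Finally, integrating the tail bound gives $\mathbb Ee^{2c|x^\top u|}\le1+K$. ∎

Fix $\delta$ from Lemma C.2, put $\eta:=(\lambda\delta/24)^2$, and take $q$ from Lemma C.3. Let $k:=\deg q\ge1$.

**Lemma C.4 (Dichotomy).** There is $B$, depending only on $K$, such that every $w_*$ with $0<W:=\|w_*\|\le\lambda^{-1/2}$ satisfies one of the following:

- (A) some polynomial $\langle c,\phi(x)\rangle$ with $\|c\|\le B$ has risk at most $\mathcal R(w_*)$;
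- (B) $\|\mathbb E[(f_{w_*}(x)-y)x]\|\le3\sqrt\eta\,W$.

*Proof.* Let $q_*(x):=Wq(x^\top w_*/W)$. Then $q_*\ge f_{w_*}$, $\|q_*-f_{w_*}\|_{L^2}\le\eta W$ and $\|f_{w_*}\|_{L^2}\le W$. By Assumption 3.1,
$$
\mathcal R(q_*)-\mathcal R(w_*)=\mathbb E[q_*^2-f_{w_*}^2]-2\,\mathbb E[y(q_*-f_{w_*})]\le3\eta W^2.
$$
Let $a:=\mathbb E[(y-q_*(x))x]$ and $p(x):=q_*(x)+a^\top x$. Since $H=I$, we have $\mathcal R(p)=\mathcal R(q_*)-\|a\|^2$. Also $\|a\|\le\|y-q_*\|_{L^2}\le1+2W$.

For unit $u$ we have $(x^\top u)^j=\langle u^{\otimes j},x^{\otimes j}\rangle$ and $\|u^{\otimes j}\|=1$. So $p$ has a coefficient vector whose norm is bounded by a constant $B$ depending only on $K$.

If $\|a\|^2\ge3\eta W^2$, then $p$ satisfies (A). Otherwise
$$
\|\mathbb E[(f_{w_*}-y)x]\|\le\|a\|+\eta W\le3\sqrt\eta\,W,
$$
which is (B). ∎

### C.3 Proof of Theorem 5.2

We prove the bound with $7\epsilon$ in place of $\epsilon$. Fix a vector in $\mathcal W$, let $w_*$ be its best nonnegative multiple, and put $W:=\|w_*\|$. By (1) and Lemma C.1(A), $2\lambda W^2\le Q(w_*)\le1$. In particular $W\le\lambda^{-1/2}$.

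**Accuracy and Cost.** Steps 1 to 3 optimize over sets of diameter at most $C$.

- In step 1 the gradients have second moment at most $Cd^{2k}$. We run it to expected error $\epsilon$.
- Step 2 is projected SGD on the convex function $\Psi(w):=Q(w)/2-\mathbb E[y\,x^\top w]$. Its gradients have second moment at most $Cd^2$. We run it to expected error $\lambda\delta^2\epsilon^2/16$.
- In step 3 we take $\tau=\epsilon/\sqrt d$, so smoothing lowers $F_0$ by an amount between $0$ and $\epsilon$. The gradients have second moment at most $Cd^2/\tau^2$. We use enough iterations for expected error $\epsilon$ whenever Lemma C.2 applies.

By Lemma 3.3, each of these steps takes polynomially many iterations. Clipping does not increase the risk, and it bounds the loss by $4$. So with $O(\epsilon^{-2})$ validation samples, step 4 loses at most $\epsilon$ in expectation against either candidate. It remains to show that one clipped candidate has expected risk at most $\mathcal R(w_*)+6\epsilon$.

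**Case 1.** Suppose that some polynomial allowed in step 1 has risk at most $\mathcal R(w_*)+\epsilon$. Then the first candidate has expected risk at most $\mathcal R(w_*)+2\epsilon$.

**Case 2.** Suppose that no such polynomial exists. By (1), the zero polynomial has risk $\mathcal R(w_*)+Q(w_*)$, so $W^2\ge Q(w_*)>\epsilon$. Put $\varrho:=\delta W/2$. Lemma C.4 gives
$$
\|\nabla\Psi(w_*)\|\le3\sqrt\eta\,W=\lambda\varrho/4.
$$
By Lemma C.1 and the choice of $\delta$, $H(w)\succeq\lambda I$ whenever $\|w-w_*\|\le\varrho$. By (3), $\Psi$ is $\lambda$-strongly convex on this ball. On its boundary,
$$
\Psi(w)-\Psi(w_*)\ge\frac{\lambda\varrho^2}{2}-\frac{\lambda\varrho^2}{4}\ge\frac{\lambda\delta^2\epsilon}{16}.
$$
By convexity the same lower bound holds outside the ball. The vector $w_*$ is feasible in step 2. So Markov's inequality, applied to the optimization error of that step, shows that $\|w_0-w_*\|\le\varrho$ with probability at least $1-\epsilon$.

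On this event $H(w_0)\succeq\lambda I$ and $\|w_0\|\ge W/2$. Hence $\|w_*-w_0\|\le\delta\|w_0\|$, which means $(w_*,w_*w_*^\top)\in\mathcal K_0$. At this pair $s=0$ and $r=|\mu|$, so $F_0$ equals $\mathcal R(w_*)$. Let $\bar\zeta$ be the average iterate of step 3. By Lemma C.2,
$$
\mathbb E[\mathcal R(h)\mid w_0]\le\mathbb E[F_0(\bar\zeta)\mid w_0]\le\mathcal R(w_*)+2\epsilon.
$$
The complementary event adds at most $4\epsilon$ to the expected clipped risk. So the second candidate has expected risk at most $\mathcal R(w_*)+6\epsilon$. ∎

### C.4 Proof of Corollary 5.3

Assumption 5.1 is preserved when $K$ increases. Also $\mathcal R$ is continuous, so the zero neuron is covered as a limit.

(A) Let $\xi:=x^\top u$ for a unit vector $u$. Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^4)^{-1/2}\ge1/C$. Since $\mathbb E\xi=0$, we have $\frac12\mathbb E|\xi|=\mathbb E\,\mathrm{ReLU}(\xi)\le\mathbb P(\xi>0)^{1/2}$. After enlarging $K$, the cone $\mathcal W$ therefore contains every nonzero vector, and Theorem 5.2 applies.

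For isotropic log-concave $x$, the variable $\xi$ has density at most $1$ and satisfies $\mathbb P(|\xi|\ge t)\le e^{1-t}$ (Lovász and Vempala, 2007). For the subgaussian class, both conditions of Assumption 5.1 follow by integrating the Gaussian envelope.

(B) Use the features $(x,1)$, whose second-moment matrix is the identity. A unit linear form in them has law $\mathcal N(b,\sigma^2)$ with $b^2+\sigma^2=1$, so the tail bound holds.

If $\sigma\ge1/2$, its density is at most $1$. If $0<\sigma<1/2$, then $|b|\ge\sqrt3/2$, and the density on $[-1/4,1/4]$ is at most $e^{-1/(8\sigma^2)}/(\sigma\sqrt{2\pi})\le1$. If $\sigma=0$, the form equals $\pm1$. So anti-concentration holds for $K\ge4$.

Finally, a nonzero neuron with $b\ge-\beta\|w\|$ fires with probability at least $\mathbb P(\mathcal N(0,1)>\beta)$. It therefore lies in $\mathcal W$ for a constant $K$. ∎

## D Proof of Theorem 6.1

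For $v\in\mathbb R^n$ let $\|v\|_{L_p}:=(n^{-1}\sum_i|v_i|^p)^{1/p}$. We use the following result of Bhattiprolu et al. (2018, Theorem 3.1 with $r=1$), which builds on Briët et al. (2015).

> For every $\kappa>0$ there is a polynomial-time reduction from 3-CNF formulas to symmetric $n\times n$ matrices $A$ with two properties. If the formula is satisfiable, then $Av=v$ for some $v\in\{\pm1\}^n$. Otherwise $\|Av\|_{L_1}\le(\sqrt{2/\pi}+\kappa)\|v\|_{L_2}$ for all $v$.

The matrix in that reduction is the orthogonal projection onto a rational subspace, so its entries are rational. Compute a matrix $X$ whose columns form a basis of $\ker(A-I)$. If this kernel is trivial, the formula is unsatisfiable. Otherwise, let $x_1,\dots,x_n$ be the rows of $X$, and take the $2n$ examples $(\pm x_i,1)$. For $v=Xw$,
$$
\mathcal R(w)=1-\|v\|_{L_1}+\tfrac12\|v\|_{L_2}^2.
$$
Since $\|v\|_{L_1}\le\|v\|_{L_2}$, we always have $\mathrm{OPT}\ge1/2$. If the formula is satisfiable, a sign vector in the kernel gives $\mathrm{OPT}=1/2$.

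If it is unsatisfiable, then every $v=Xw$ satisfies $\|v\|_{L_1}=\|Av\|_{L_1}\le(\sqrt{2/\pi}+\kappa)\|v\|_{L_2}$. Minimizing over $\|v\|_{L_2}$ gives
$$
\mathrm{OPT}\ge1-\tfrac12\big(\sqrt{2/\pi}+\kappa\big)^2.
$$
For small $\kappa$ this exceeds $\alpha/2$, because $\alpha<2-2/\pi$. So the formula is satisfiable exactly when an $\alpha$-approximate neuron has risk at most $\alpha/2$. ∎
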